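# Pooled output and the value of recall in stationary multi-choice bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a stationary bandit with normal arms in which $k$ arms are operated in every period and only their total output is observed. For every discount factor $\delta\ge 1/e$, we determine the value, up to universal constants, when each arm may serve at most $s$ separate spells. Recall of abandoned arms is worthless when outputs are observed individually. With pooled output, the largest factor by which it raises the gain from learning is of exact order $k^{1/4}$. For large teams and moderate switching costs, we also determine the order of the net value.

*JEL classification:* D81; D83

*Keywords:* Multi-armed bandits; Stationary bandits; Team production; Recall; Job rotation

## 1. Introduction

Bergemann and Välimäki (2001) study a decision maker who fills $k$ slots from an unlimited supply of ex ante identical arms. Building on Banks and Sundaram (1992), they show that a Gittins index rule is optimal and that an abandoned arm need never be recalled, with or without switching costs. Their leading example is a firm with $k$ vacancies, an application developed by Arlotto et al. (2014). The firm in this model sees the output of each worker. A firm engaged in team production often sees only the total (Alchian and Demsetz, 1972). This note asks whether an unlimited supply of new workers still makes recall unnecessary, and if not, how much recall is needed.

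We answer the question for normal arms, with all slots filled in every period. Let $T=1/\log(1/\delta)\ge1$ be the effective horizon, and let $\sigma^2$ be the ratio of noise variance to prior variance. If each arm may serve at most $s$ spells, the largest average gain from learning is, up to universal constants,

$$
k\sqrt{\log\left(1+\frac1k\min\left\{\frac{T}{1+\sigma^2},\ \frac{\sqrt{sT}}{\sigma}\right\}\right)}.
$$

For a large team and fixed $\sigma$, the gain thus grows like $T^{1/2}$ with free recall and like $T^{1/4}$ without it. In the worst case, a number of spells proportional to $k$ is necessary and sufficient to secure a fixed fraction of the optimum. For large teams and moderate switching costs, we show that the net gain is of the order of the smaller of the frictionless gain and a term that falls with the cube root of the cost.

The results contrast with those for individually observed arms. There Farias and Madan (2011) and Guha and Munagala (2013) show, for broad classes of finite horizon problems, that forbidding recall costs only a constant factor. Meyer (1994) studies how the sharing of workers between teams affects learning from team output, and Johari et al. (2018) consider teams whose output is set by their best or worst member.

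Formally, our model is a Gaussian linear bandit. The closest result is due to Deshpande and Montanari (2012), who show that the reward in period $t$ is of order $\sqrt t$ in high dimensions when the action set is well spread out. Singhvi et al. (2026) compute exact regret curves in a high-dimensional Gaussian model, and Rejwan and Mansour (2020) study the selection of the best $k$ arms from observed sums. These papers do not restrict recall. Costs and budgets for switching are studied by Dekel et al. (2014) and Simchi-Levi and Xu (2019) for regret with a single play. The idea that information accrues mainly around switches is central to the first of these.

Our main contribution is the dependence of the value on the number of spells, and in particular an upper bound that holds for every adaptive policy.

## 2. Basic model

The periods are $t=0,1,\dots$ and the arms are $i=1,2,\dots$. If operated in period $t$, arm $i$ produces

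$$
x_t^i=\theta^i+\sigma\varepsilon_t^i ,
$$

where $\sigma>0$ and all the $\theta^i$ and $\varepsilon^i_t$ are independent standard normal variables. We call $\theta^i$ the quality of arm $i$. In each period the decision maker chooses a team $A_t$ of exactly $k$ arms. She receives and observes only

$$
Y_t=\sum_{i\in A_t}x_t^i .
$$

A policy selects $A_t$ as a function of $Y_0,\dots,Y_{t-1}$ and an independent randomizing device. We may assume that new arms are taken in the order of their labels. The payoff of a policy is

$$
\sum_{t=0}^\infty w_t\,\mathbb E Y_t,\qquad w_t=(1-\delta)\delta^t .
$$

A common prior mean would add the same constant to every payoff. With the mean set to zero, the payoff is the gain from learning.

Write $\delta=e^{-1/T}$ and assume throughout that $T\ge1$. Then

$$
\sum_t w_t\,t\le T,\qquad \frac1{2T}\le1-\delta\le\frac1T. \tag{1}
$$

A *spell* of an arm is a maximal interval of periods in which it is operated. For $s\in\{1,2,\dots,\infty\}$, let $V_s(k)$ be the supremum of the payoffs of policies under which no arm has more than $s$ spells. Thus $V_1(k)$ is the value without recall and $V_\infty(k)$ is the unrestricted value. Define

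$$
\alpha=\frac{T}{(1+\sigma^2)k},\qquad \beta_s=\frac{\sqrt{sT}}{\sigma k},\qquad z_s=\min\{\alpha,\beta_s\},\qquad u_s=\min\{\alpha,\beta_s^2\}.
$$

We write $f\asymp g$ if $f/g$ lies between two positive constants that depend on no parameter of the model.

Let $a_t$ be the indicator vector of $A_t$, and let $D_t$ be the matrix with rows $a_0,\dots,a_{t-1}$. Only its first $kt$ columns can be nonzero, so all matrix calculations below are finite-dimensional. Put $v=k\sigma^2$. The posterior at the start of period $t$ is normal, with mean $\mu_t$ and covariance

$$
\Sigma_t=(I+D_t^{\top}D_t/v)^{-1}.
$$

It evolves according to

$$
\mu_{t+1}=\mu_t+\phi_tZ_t,\qquad \Sigma_{t+1}=\Sigma_t-\phi_t\phi_t^\top,\qquad \phi_t=\frac{\Sigma_ta_t}{\sqrt{a_t^\top\Sigma_ta_t+v}}, \tag{2}
$$

where $Z_t$ is standard normal and independent of the past. The amount learned about arm $i$ is

$$
Q_t^i=1-(\Sigma_t)_{ii}=\sum_{r<t}(\phi_r^i)^2\le1 .
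$$

By (2), $\mathbb E(\mu_t^i)^2=\mathbb EQ_t^i$.

## 3. The value of recall

### 3.1. The index rule and an example

Let $m_0=V_\infty(1)$ be the value of a single slot. If outputs were observed individually, the decision maker could run each slot separately and earn $km_0$. This is the value in Theorem 1 of Bergemann and Välimäki (2001), expressed as a flow.[^1]

Their Gittins index $k$-rule retains an arm if its index is at least that of an untried arm, and otherwise replaces it with an untried arm. Apply this rule to pooled output, using any function of an arm's marginal posterior as its index. Arms that have served in the same periods have the same marginal posterior. By induction, every team is therefore retained or dismissed as a whole. But then $Y_t/\sqrt k$ is the output of a policy in the one-slot problem, so the rule earns at most $\sqrt k\,m_0$.

Much more can be earned by splitting the team, and more again by recall. For example, let $\sigma=1$, $T=2k$ and $k\ge2$. Theorem 1 below gives the following orders of magnitude.

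| Observation | Policy | Order of payoff |
|---|---|---|
| Individual | Each slot run optimally | $k\sqrt{\log k}$ |
| Pooled | Best with free recall | $k$ |
| Pooled | Best with $s\le k$ spells | $k^{3/4}s^{1/4}$ |
| Pooled | Best without recall | $k^{3/4}$ |
| Pooled | Index $k$-rule | at most $\sqrt{k\log k}$ |

### 3.2. The value with a limited number of spells

The formula has a simple interpretation. Suppose the team is divided into $B$ equal groups, and each group is evaluated and replaced if it is below average. The gain is of order $\sqrt{kB}$. Evaluating one group takes about $\sigma^2B$ periods. Without recall, the natural method is to compare output before and after a group joins, one group at a time. With $s$ spells, $s$ groups can be rotated in orthogonal patterns and evaluated at once. The horizon then allows $\sigma^2B^2/s\approx T$. The theorem shows that no adaptive scheme improves on this order.

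**Theorem 1.** *For all $k\ge1$, $s\in\{1,2,\dots,\infty\}$, $\sigma>0$ and $T\ge1$,*

$$
V_s(k)\asymp k\sqrt{\log(1+z_s)}. \tag{3}
$$

*Moreover, as $u_s\to\infty$, uniformly in all parameters,*

$$
V_s(k)=(1+o(1))\,k\sqrt{2\log u_s}. \tag{4}
$$

We use three lemmas. The first describes a test of several groups at once. It is a weighing design in the sense of Hotelling (1944). Rejwan and Mansour (2020) use such designs for bandits with observed sums.

Call a set of $n$ slots a *block*, and a set of $n$ untried arms assigned to it a *candidate*.

**Lemma 1.** *Let $g,n,p,\ell$ be positive integers, and let $L$ be the power of two with $g<L\le2g$. Candidates for up to $g$ disjoint blocks can be tested in $Lp\ell$ periods, with all other slots unchanged, so that the following hold.*

1. *Every arm brought in by the test has at most $g$ spells, and all candidates are in place in the last period.*
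2. *Candidate $j$, of total quality $X_j$, receives a score $\xi_j$. Conditional on the history before the test, $\xi_j$ is standard normal and $\mathbb E[X_j\mid\xi_j]=\rho_j\xi_j$, where*

$$
\rho_j\ge\sqrt{\frac n{1+\omega}},\qquad \omega=\frac1p\left(2+\frac{4k\sigma^2}{ng\ell}\right).
$$

**Proof.** Take a Hadamard matrix $H$ of order $L$, that is, a matrix with entries $\pm1$ and orthogonal columns, with one column consisting of ones. Assign a different nonconstant column $j$ to each block. Change the signs of these columns so that each ends in $+1$.

The test has $L$ phases, each made up of $p$ stretches of $\ell$ periods. If $H_{rj}=1$, block $j$ holds its candidate throughout phase $r$. If $H_{rj}=-1$, it holds $n$ untried stand-ins, which are replaced after every stretch. Each nonconstant column has $L/2\le g$ positive entries, which gives the first claim.

Let $r(t)$ be the phase containing period $t$. By orthogonality,

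$$
\frac{2}{Lp\ell}\sum_tH_{r(t)j}Y_t=X_j+e_j,
$$

where the sum runs over the periods of the test. The qualities of the other candidates and of the arms in the unchanged slots cancel. Hence, given the earlier history, $e_j$ is centered normal and independent of $X_j\sim N(0,n)$.

Output noise contributes $4k\sigma^2/(Lp\ell)$ to the variance of $e_j$. There are at most $gnLp/2$ stand-ins, each with coefficient $\pm2/(Lp)$, and they contribute at most $2n/p$. Thus $\operatorname{Var}e_j\le n\omega$. Let $\xi_j$ be $X_j+e_j$ divided by its standard deviation. Then $\rho_j=n/\sqrt{n+\operatorname{Var}e_j}$, and the second claim follows. □

The next lemma limits what can be learned about a set of arms in terms of their spells alone. It holds on every sample path and for all sets simultaneously. This allows us to apply it to arms selected in hindsight.[^2]

**Lemma 2.** *Let $N_t(S)$ be the total number of spells begun before period $t$ by the arms in a finite set $S$. Under every policy,*

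$$
\sum_iQ_t^i\le\frac t{1+\sigma^2}, \tag{5}
$$

*and, for every $S$,*

$$
\sum_{i\in S}Q_t^i\le3\sqrt{\frac{t\,N_t(S)}{k\sigma^2}}. \tag{6}
$$

**Proof.** Let $t\ge1$. The eigenvalues $\lambda_1,\dots,\lambda_t$ of $D_tD_t^\top$ sum to $tk$. By concavity,

$$
\sum_iQ^i_t=\sum_{l=1}^t\frac{\lambda_l}{\lambda_l+v}\le\frac{tk}{k+v},
$$

which is (5).

Let $D$ consist of the columns $d^i$, $i\in S$, of $D_t$. For a positive definite matrix, a principal submatrix of the inverse dominates the inverse of the corresponding principal submatrix. Hence $(\Sigma_t)_{SS}\succeq(I+D^\top D/v)^{-1}$, and

$$
\sum_{i\in S}Q_t^i\le\operatorname{tr}\Phi,\qquad \Phi=DD^\top(DD^\top+vI)^{-1}.
$$

Observe that $0\preceq\Phi\preceq I$ and $\Phi\preceq DD^\top/v$.

Put $\eta=tN_t(S)/v$. At most $N_t(S)$ columns of $D$ are nonzero, so $\operatorname{tr}\Phi\le\eta$. This proves (6) if $\eta\le1$.

If $\eta>1$, let $r=\lceil\sqrt\eta\rceil\le2\sqrt\eta$. If $r\ge t$, then $\operatorname{tr}\Phi\le t\le r$ and we are done. Otherwise divide the $t$ periods into $r$ intervals of length at most $2t/r$. Let $P$ be the orthogonal projection onto the vectors that are constant on each interval. Then

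$$
\operatorname{tr}\Phi=\operatorname{tr}P\Phi+\operatorname{tr}(I-P)\Phi\le r+\frac1v\sum_{i\in S}\|(I-P)d^i\|^2 .
$$

Each spell makes its column nonconstant on at most two intervals. On any one interval, the squared deviations of a zero-one vector from its mean sum to at most a quarter of the length, and so to at most $t/(2r)$. Therefore $\operatorname{tr}\Phi\le r+\eta/r\le3\sqrt\eta$. □

We now bound the number of arms that can acquire a good reputation. By adding independent Brownian bridges, construct a Brownian motion $W$ with $W_{t+1}-W_t=Z_t$. The vector $\phi_t$ is a function of the randomizing device and $Z_0,\dots,Z_{t-1}$. Hence

$$
M^i_r=\int_0^r\phi^i_{\lfloor q\rfloor}\,dW_q
$$

is a continuous martingale. At integer times, $M_t^i=\mu^i_t$ and $\langle M^i\rangle_t=Q_t^i$. For $h>0$, define

$$
\nu(h)=\sum_tw_t\sum_i\Pr\Big(\sup_{r\le t}M_r^i\ge h\Big).
$$

**Lemma 3.** *There is a universal constant $C\ge e$ such that every policy with at most $s$ spells per arm satisfies, for all $h>0$,*

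$$
\nu(h)\le k\min\left\{\frac\alpha{h^2},\ \frac{C\beta_s^2}{h^4}\right\},\qquad \nu(1+h)\le e^{-h^2/2}\,\nu(1).
$$

**Proof.** Doob's inequality gives $\Pr(\sup_{r\le t}M^i_r\ge h)\le\mathbb EQ^i_t/h^2$. Together with (5) and (1), this yields $\nu(h)\le k\alpha/h^2$.

For the bound in $\beta_s$, let $s$ be finite. The Burkholder–Davis–Gundy inequality states that

$$
\mathbb E\sup_{r\le\tau}|M_r|^6\le K\,\mathbb E\langle M\rangle_\tau^3
$$

for every continuous martingale starting at zero and every stopping time $\tau$, with $K$ universal (Revuz and Yor, 1999, Section IV.4). As in Lenglart (1977), stop $M^i$ when its quadratic variation reaches $h^2$, or at $t$ if that is earlier. This gives

$$
\begin{aligned}
\Pr\Big(\sup_{r\le t}M_r^i\ge h\Big)&\le\Pr(Q_t^i\ge h^2)+Kh^{-6}\,\mathbb E\big[\min\{Q_t^i,h^2\}^3\big]\\
&\le(1+K)\,\mathbb E\big[\min\{1,Q_t^i/h^2\}^3\big].
\end{aligned} \tag{7}
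$$

On each sample path, apply (6) to the $j$ arms with the largest values of $Q_t^i$. They have at most $sj$ spells, so the $j$th largest value is at most $3\sqrt{st/(vj)}$. With $J=9st/(vh^4)$, it follows that

$$
\sum_i\min\{1,Q_t^i/h^2\}^3\le\int_0^\infty\min\{1,(J/x)^{3/2}\}\,dx=3J .
$$

Sum (7) over $i$, average over $t$ using (1), and note that $sT/v=k\beta_s^2$. The bound follows with $C=27(1+K)$.

Finally, let $\tau$ be the first time that $M^i$ reaches $1$. From then on,

$$
\exp\Big(h(M^i_r-1)-\tfrac12h^2\big(\langle M^i\rangle_r-\langle M^i\rangle_\tau\big)\Big)
$$

is a nonnegative martingale starting at $1$. Since $\langle M^i\rangle\le1$, it is at least $e^{h^2/2}$ whenever $M^i_r\ge1+h$. Conditional on $\tau\le t$, the level $1+h$ is therefore reached with probability at most $e^{-h^2/2}$. □

**Proof of Theorem 1.** Write $z=z_s$ and $u=u_s$. If either is at least $1$, then

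$$
1\le z\le u\le z^2. \tag{8}
$$

Steps 1 and 2 construct policies that attain the stated payoffs. Step 3 bounds the payoff of an arbitrary policy.

*Step 1: Testing groups.* Let $d=kz$ and set

$$
B=\max\{1,\lfloor\min\{d,k\}\rfloor\},\quad n=\lfloor k/B\rfloor,\quad g=\min\{s,B\},\quad \ell=\lceil T/B\rceil,\quad p=1 .
$$

Then $n\ge k/(2B)$. Also $B\le T$, so $\ell\le2T/B$.

Form $B$ blocks of $n$ slots and test one candidate for each, up to $g$ blocks at a time. Keep a candidate forever if its score is positive. Otherwise replace it with untried arms and keep those forever. Slots not yet tested, and slots outside the blocks, keep their initial arms. No arm has more than $s$ spells, and all tests are complete within

$$
\lceil B/g\rceil L\ell\le\frac{2B}g\cdot2g\cdot\frac{2T}B=8T
$$

periods.

In Lemma 1 we have $\omega\le2+8B^2\sigma^2/(gT)$. If $d\ge1$, then $B\le d\le\min\{T/\sigma^2,\sqrt{sT}/\sigma\}$, so $\omega\le10$ whether $g=s$ or $g=B$. If $d<1$, then $B=g=1$ and $\sigma^2/T\le1/d$, so $1+\omega\le11/d$. In both cases,

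$$
\frac B{1+\omega}\ge\frac{\min\{d,k\}}{22}.
$$

The expected output of a block is zero before and during its test. Afterwards it is $\mathbb E[X_j\mathbf 1\{\xi_j>0\}]\ge\sqrt{n/(2\pi(1+\omega))}$. The payoff is therefore at least

$$
e^{-8}B\sqrt{\frac n{2\pi(1+\omega)}}\ \ge\ \kappa\, k\sqrt{\min\{z,1\}},\qquad \kappa=\frac{e^{-8}}{\sqrt{88\pi}}. \tag{9}
$$

*Step 2: Testing individuals.* Suppose that $u$ is large, and set

$$
n=1,\quad g=\min\{s,k\},\quad \ell=\lceil k\sigma^2/g\rceil,\quad p=\lceil\log u\rceil .
$$

Then $\omega\le6/p$. Let $a>0$ be the number that a standard normal variable exceeds with probability $q=(\log u)^3/u$.

Divide the slots into $\lceil k/g\rceil$ sets of at most $g$ slots. A *round* devotes $Lp\ell$ periods to each set in turn, testing a new candidate in each of its slots that has not yet accepted one. A candidate is accepted forever if its score is at least $a$. Otherwise an untried arm holds the slot until its next test. The length of a round is at most

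$$
4p\Big(k+\frac{k^2\sigma^2}g\Big)\le4p\Big(k(1+\sigma^2)+\frac{k^2\sigma^2}s\Big)=4pT\Big(\frac1\alpha+\frac1{\beta_s^2}\Big)\le\frac{8pT}u .
$$

Run $R=\lfloor u/(\log u)^2\rfloor$ rounds and make no changes afterwards.

Expected output is never negative, since every arm other than an accepted candidate is scheduled independently of its own quality. Each test of a slot ends in acceptance with conditional probability $q$, and an accepted candidate has expected quality at least $a/\sqrt{1+6/p}$. Hence

$$
V_s(k)\ge k\,e^{-8pR/u}\,\big(1-(1-q)^R\big)\frac a{\sqrt{1+6/p}} .
$$

As $u\to\infty$, we have $p\to\infty$, $pR/u\to0$, $qR\to\infty$ and $a\sim\sqrt{2\log u}$. These quantities depend on $u$ alone, so the lower bound in (4) holds uniformly.

By (8), this also gives the lower bound in (3) when $z$ exceeds a universal constant. For all other $z$, that bound follows from (9).

*Step 3: The upper bound.* Consider any policy with at most $s$ spells per arm. Then

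$$
\mathbb EY_t=\mathbb E\sum_{i\in A_t}\mu_t^i\le\int_0^\infty\mathbb E\,\big|\{i\in A_t:\mu_t^i\ge h\}\big|\,dh .
$$

Averaging over $t$ shows that, for every $h_0>0$, the payoff is at most

$$
\int_0^\infty\min\{k,\nu(h)\}\,dh\le kh_0+\int_{h_0}^\infty\nu(h)\,dh. \tag{10}
$$

By Lemma 3, the choice $h_0=\sqrt\alpha$ gives the bound $2k\sqrt\alpha$, and the choice $h_0=\sqrt{\beta_s}$ gives $(1+C/3)k\sqrt{\beta_s}$. This proves the upper bound in (3) for $z\le1$.

If $z\ge1$, let $b=\sqrt{2\log(Cu)}\ge1$ and take $h_0=1+b$. Lemma 3 gives $\nu(1)\le Cku$, so (10) is at most

$$
k(1+b)+Cku\int_b^\infty e^{-h^2/2}\,dh\le k\Big(2+\sqrt{2\log(Cu)}\Big).
$$

This is the upper bound in (4). By (8), it also completes the proof of (3). □

The limit (4) expresses the cost of pooling in units of patience. Fix $\sigma$ and let $T/k^2\to\infty$. A separately observed slot is worth asymptotically $\sqrt{2\log T}$. With pooled output, the value per slot is asymptotically $\sqrt{2\log(T/k)}$ with recall and $\sqrt{2\log(T/k^2)}$ without it.

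The theorem also gives the worst-case loss from limiting recall.

**Corollary 1.** *For all $k$ and $s$,*

$$
\sup_{T\ge1,\ \sigma>0}\ \frac{V_\infty(k)}{V_s(k)}\asymp\max\left\{1,\left(\frac ks\right)^{1/4}\right\}.
$$

**Proof.** Let $\epsilon=\min\{1,\sqrt{s/k}\}$. Since $\beta_s^2\ge s\alpha/k$, we have $z_s\ge\min\{\alpha,\epsilon\sqrt\alpha\}$. By concavity,

$$
\log(1+\epsilon\sqrt\alpha)\ge\epsilon\log(1+\sqrt\alpha)\ge\tfrac12\epsilon\log(1+\alpha).
$$

By (3), the ratio is therefore at most a constant times $\epsilon^{-1/2}$.

Conversely, the ratio is always at least $1$. If $s\le k$, take $\sigma=1$ and $T=2k$. Then $\alpha=1$ and $\beta_s=\sqrt{2s/k}$, and (3) shows that the ratio is of order $(k/s)^{1/4}$. □

## 4. Switching costs

We now allow any number of spells, but charge $c>0$ for every replacement of one arm by another. Thus $c$ is the sum of the costs of leaving one arm and taking up another. The initial team is free. Let

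$$
V(k;c)=\sup\left\{\sum_{t\ge0}w_t\,\mathbb EY_t-c\sum_{t\ge1}w_t\,\mathbb E|A_t\setminus A_{t-1}|\right\}.
$$

We consider large teams, meaning $\alpha\le1$. We also require the cost of replacing the whole team once to be at most a small multiple of the present value of learning without recall. By Theorem 1, that present value is of order $Tk\sqrt{z_1}$.

**Theorem 2.** *There is a universal constant $\gamma>0$ such that, whenever $\alpha\le1$ and $0<c\le\gamma T\sqrt{z_1}$,*

$$
V(k;c)\asymp\min\left\{\sqrt{\frac{kT}{1+\sigma^2}},\ \left(\frac{kT^2}{\sigma^2c}\right)^{1/3}\right\}.
$$

**Proof.** Let $\gamma=\kappa/6$ and $\Lambda=(\beta_1^2T/c)^{1/3}$. The claim is that $V(k;c)\asymp k\min\{\sqrt\alpha,\Lambda\}$.

*Step 1: The lower bound.* Use the group-testing policy from the proof of Theorem 1. Each slot changes its occupant at most $L+1\le3s$ times. By (9) and (1), the net payoff is at least

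$$
k\left(\kappa\sqrt{z_s}-\frac{3cs}T\right).
$$

Let $s$ be the largest integer satisfying $6cs/T\le\kappa\sqrt{z_s}$. It exists because $s=1$ qualifies and $z_s\le\alpha$ for all $s$. The net payoff is then at least $\frac12\kappa k\sqrt{z_s}$.

If $z_s=\alpha$, we are done. Otherwise $z_s=\beta_s$, so $s=z_s^2/\beta_1^2$. The defining inequality fails at $2s$, and $z_{2s}\ge z_s$. Hence

$$
\frac{12c\,z_s^2}{\beta_1^2T}>\kappa\sqrt{z_s},
$$

which says that $\sqrt{z_s}>(\kappa/12)^{1/3}\Lambda$.

*Step 2: The upper bound.* For any policy, the Cauchy–Schwarz inequality gives

$$
\mathbb EY_t\le\Big(k\,\mathbb E\sum_i(\mu_t^i)^2\Big)^{1/2}=\Big(k\,\mathbb E\sum_iQ_t^i\Big)^{1/2}. \tag{11}
$$

By (5), (1) and concavity, the gross payoff is at most $k\sqrt\alpha$.

For the other bound, let $N_t$ be the total number of spells begun before period $t$, and put

$$
\bar s=1+\frac1k\sum_{t\ge1}\delta^t\,\mathbb E|A_t\setminus A_{t-1}| .
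$$

Then $\sum_tw_t\mathbb EN_t\le k\bar s$. Apply (6) to the set of all tried arms. The Cauchy–Schwarz inequality and (1) give

$$
\sum_tw_t\,\mathbb E\sum_iQ_t^i\le3\sqrt{\frac{T\,k\bar s}{k\sigma^2}}=3k\beta_1\sqrt{\bar s}.
$$

By (11) and concavity, the gross payoff is at most $k\sqrt{3\beta_1}\,\bar s^{1/4}$. The switching costs equal $(1-\delta)ck(\bar s-1)$. The net payoff per slot is thus at most

$$
\sqrt{3\beta_1}\,\bar s^{1/4}-\frac{c\bar s}{2T}+\frac c{2T}\le18^{1/3}\Lambda+\frac c{2T},
$$

where we used $Ax^{1/4}-bx\le A^{4/3}b^{-1/3}$ for positive $A$, $b$ and $x$. Finally, the hypothesis gives $c/T\le\sqrt{\beta_1}$, which implies $c/T\le\Lambda$. The net payoff is therefore at most $4k\Lambda$. □

In the example of Section 3.1, where $\sigma=1$ and $T=2k$, Theorem 2 gives

$$
V(k;c)\asymp k\min\{1,c^{-1/3}\}
$$

for all $c$ up to a constant multiple of $k^{3/4}$. A policy without recall earns at most a constant times $k^{3/4}$, even before costs. Whenever $c=o(k^{3/4})$, such policies therefore earn a vanishing fraction of the optimum as $k$ grows.

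## 5. Conclusion

With individually observed outputs, the only reason to return to an arm is that it is better than the alternatives. An unlimited supply of untried arms removes that reason. With pooled output there is a second reason: moving an arm in and out of the team distinguishes its contribution from those of the others. Untried arms cannot replace this source of information, because what is learned about any set of arms is bounded in terms of their own spells, however the rest of the team is managed.

We have determined the resulting values up to constants, and asymptotically exactly when $u_s$ is large. We have not identified an exactly optimal policy. The upper bounds also rely on normality, which makes the amount learned a function of the employment record alone. Whether the same exponents hold for general sampling processes remains open.

[^1]: They assume positive and bounded mean rewards, which excludes the normal prior. We use their result only for comparison, and no proof here depends on it.

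[^2]: Bounding rewards through the trace of the posterior covariance, as in (5) and (11), is the method of Deshpande and Montanari (2012). Splitting a covariance into a low-rank part and a remainder, as in the proof of (6), is a familiar device in Gaussian process bandits; see Vakili et al. (2021).
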